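\documentclass[10pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Approximating Deep Uncertainty Sets\\ using a Single Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goerigk and Kurtz proposed level sets of deep neural networks as uncertainty sets for robust optimization, and showed that two layers reproduce the classical uncertainty classes. We show that a single layer reaches much further. Consider a network on the unit cube of $\R^N$ with $1$-Lipschitz activations, whose weight matrices after the first have ranks summing to $r$. Let $T$ bound its dimensions, its parameters, the product of its spectral norms (each counted as at least one), the radius and $1/\eps$. We construct one ReLU layer of width $T^{O(1+r/N)}$ whose uncertainty set comes within $\eps$ of every scenario of the deep set, and lies in the deep set whose radius is larger by $\eps$. This transfers the values of one-stage and two-stage robust problems with Lipschitz costs, up to these two errors. For constant depth, widths $O(N)$ and polynomially bounded parameters, the new width is polynomial in $N$ and $1/\eps$, although approximating such networks as functions can require exponential width. The one-layer set is very thin and does not contain the deep set. We prove that containment can cost exponential width for small integer weights, that exact equality of convex hulls can be impossible at any width, and that width exponential in $r/N$ can be necessary when $\eps$ is exponentially small in $r/N$.
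\end{abstract}

\noindent\textbf{Keywords:} Robust optimization; uncertainty sets; neural networks; depth separation

\section{Introduction}

A robust solution is only as useful as the uncertainty set it is protected against. Traditionally this set is a polyhedron, an ellipsoid or a list of scenarios \cite{BEN}. Goerigk and Kurtz \cite{GK} suggested learning it with the one-class networks of Ruff et al.\ \cite{Ruff}: a scenario is admitted if a deep network maps it into a given ball. The approach has since been extended to problems with side information \cite{CBD}.

Two results of \cite{GK} describe which sets arise in this way. Their Corollary~2 bounds the number of convex pieces by an expression that is exponential in the depth. Their Lemma~4 shows that ellipsoids, polyhedra and the binary solutions of linear equations need at most two layers. Together these suggest that shallow networks give the classical models and that depth supplies new ones.

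The literature on function approximation points in the same direction. One hidden layer approximates every continuous function on a cube, but the general bounds on its width are exponential in the dimension $N$ \cite{Pinkus}. Eldan and Shamir \cite{ES} proved that exponential width can be necessary even if the target is a small network with two hidden layers; further separations of this type, under bounds on the weights, are given in \cite{Daniely,SRV}. The closest positive results we know are \cite{SES,VJOB}. They obtain widths polynomial in $N$ for certain targets and each fixed accuracy, but not widths polynomial in $N$ and the inverse accuracy simultaneously. For recent work on exact representations we refer to \cite{Ruess}.

Robust optimization, however, does not evaluate the network at typical points. It searches the uncertainty set for a worst case, and two sets that are close in Hausdorff distance give nearly the same worst cases, however different their volumes are. In this work we show that this difference removes the exponential advantage of depth for a large class of networks.

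The idea is to let the adversary evaluate the deep network. Our one-layer set admits a scenario only if its low-order digits spell out the hidden states that the deep network attains on its high-order digits. Checking such a transcript takes one layer, and writing it moves the scenario by less than $\eps$. Each of the $N$ coordinates carries its share of the transcript, which is why the number of hidden states is divided by $N$ in our bound.

The ingredients have precedents. Replacing layers by auxiliary variables and quadratic penalties is the method of auxiliary coordinates \cite{CW}. That fast oscillations act as a minimization is a basic phenomenon of $\Gamma$-convergence \cite{Braides}. Certificates hidden in small input perturbations are used to plant backdoors in \cite{GKVZ}. To our knowledge, the resulting depth reduction is new.

\medskip
\textit{We obtain the following results.} Scenarios lie in the unit cube and activations are $1$-Lipschitz. The total rank $r$ and the magnitude $T$ are defined in Section~\ref{sec:prelim}; the radius and $1/\eps$ are at most $T$.
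\begin{itemize}
\item Every deep uncertainty set is approximated by one ReLU layer of width $T^{O(1+r/N)}$, with an error $\eps$ in the scenarios and in the radius. With $O(mN)$ more neurons, the two sets agree exactly on $m$ given interior data points (Theorem~\ref{thm:deep}).
\item The ranks can be replaced by a quantity depending on Frobenius norms, at the price of a further error in the radius (Corollary~\ref{cor:frob}).
\item Up to Hausdorff distance $\eps$, Lemma~4(iii) of \cite{GK} extends at polynomial width to systems with polynomially bounded integer data and $O(N\log N)$ auxiliary binary variables. Hence a superpolynomial lower bound on the one-layer width needed to approximate a family of binary uncertainty sets would imply a superlinear circuit lower bound for that family (Corollary~\ref{cor:binary}).
\item Three examples limit further improvements. A two-layer set in $\R^3$ is not the convex hull of any one-layer set (Theorem~\ref{thm:exact}). Without the error in the scenarios, a layer with small integer weight directions needs width $2^{\Omega(N)}$ already for $r=2$ (Theorem~\ref{thm:contain}). For $\eps=2^{-r/N-1}$, width $2^{\Omega(r/N)}$ can be necessary (Theorem~\ref{thm:count}).
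\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $[k]=\{1,\ldots,k\}$, $t^+=\max\{0,t\}$ and $C=[0,1]^N$. Any other bounding box for the scenarios can be mapped affinely to $C$. For matrices, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm. Hausdorff distances refer to $\|\cdot\|_\infty$. Throughout, $T\ge2$, and all constants hidden in $O(\cdot)$ are absolute.

\subsection{Uncertainty Sets from Neural Networks}

A network with $L$ layers maps $c^1=c\in\R^N$ to $f(c)=c^{L+1}$, where
\[
c^{l+1}=\sigma^l(W^lc^l+b^l),\qquad W^l\in\R^{d_l\times d_{l-1}},\quad d_0=N,
\]
and $\sigma^l:\R\to\R$ acts on each component. As in \cite[Lemma~4]{GK}, biases are allowed and the norm is Euclidean. For a center $\bar c$, the uncertainty sets are
\[
U(R)=\{c\in C:\|f(c)-\bar c\|_2\le R\},\qquad R\ge0.
\]
We put
\[
r=\sum_{l=2}^L\rank W^l,\qquad \Lambda=\prod_{l=1}^L\max\{1,\|W^l\|_2\},
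\]
and call $r$ the \emph{total rank}. It is at most $d_2+\dots+d_L$, but wide layers can have small rank. The network has \emph{magnitude $T$} if all $\sigma^l$ are $1$-Lipschitz and the numbers $N$, $L$, $d_l$, $\Lambda$, $\|b^l\|_2$, $|\sigma^l(0)|$ and $\|\bar c\|_2$ are at most $T$.

A \emph{one-layer set} of width $d'$ is a set
\[
\{c\in\R^N:\|\sigma(W'c+b')-\bar c'\|_2\le R'\},\qquad W'\in\R^{d'\times N},
\]
with $\sigma$ continuous and piecewise affine. Note that it is not intersected with $C$. Our constructions use only $\sigma(t)=t^+$, and one layer will serve all radii. We therefore call
\[
U'(R)=\Big\{c\in\R^N:\|(W'c+b')^+-\bar c'\|_2\le\sqrt{R^2+\gamma}\Big\},\qquad R\ge0,
\]
a \emph{flat family} of width $d'$, where $\gamma\ge0$ is a constant.

\subsection{Approximation and Robust Optimization}

We say that $U'$ \emph{$\eps$-approximates} $U$ at radius $R$ if
\begin{itemize}
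\item[(A)] for every $c\in U(R)$ there is $c'\in U'(R)$ with $\|c-c'\|_\infty\le\eps$, and
\item[(B)] $U'(R)\subseteq U(R+\eps)$.
\end{itemize}
Let $J(x,c)$ be the cost of a decision $x\in X$ in scenario $c$, and assume that it is $\kappa$-Lipschitz in $c$ for the maximum norm. Examples are $c^\top x$ with bounded $X$, and two-stage costs $d^\top x+\min_{y\in Y(x)}c^\top y$ with uniformly bounded recourse sets. If $U(R)\neq\emptyset$, then (A) and (B) give
\begin{equation}\label{eq:values}
\max_{c\in U(R)}J(x,c)-\kappa\eps\ \le\ \max_{c\in U'(R)}J(x,c)\ \le\ \max_{c\in U(R+\eps)}J(x,c)\qquad\forall x\in X.
\end{equation}
The same inequalities hold for the optimal values of the robust problems. No convex hull is taken here, which matters in the two-stage case.

For most radii the change from $R$ to $R+\eps$ has little effect. Suppose the optimal value $v(R)$ over $U(R)$ is finite whenever $U(R)\ne\emptyset$. On these radii $v$ is nondecreasing and varies by at most $\kappa$, so the integral of $v(R+\eps)-v(R)$ is at most $\kappa\eps$. This difference therefore exceeds $\kappa\sqrt\eps$ only on a set of radii of measure at most $\sqrt\eps$.

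\section{Replacing Deep Networks by a Single Layer}

\subsection{Removing Auxiliary Variables}

We first observe that the center of a flat family can play the role of an output layer.

\begin{lemma}\label{lem:center}
Let $\ell_1,\ldots,\ell_d$ be affine functions on $\R^N$ and let $\delta>0$. There is a continuous function $Q:\R^N\to[0,\infty)$ with $Q\le\delta$ on $C$ such that, for all $\theta_0,\ldots,\theta_d\in\R$, the sets
\[
\Big\{c\in\R^N: Q(c)+\theta_0+\sum_{j\in[d]}\theta_j\ell_j(c)^+\le R^2\Big\}
\]
form a flat family of width $d+1$.
\end{lemma}
\begin{proof}
Let $Q=\mu^2\sum_j(\ell_j^+)^2$, where $\mu>0$ is so small that $Q\le\delta$ on $C$. Take the neurons $(\mu\ell_j)^+$ with center entries $\bar c'_j=-\theta_j/(2\mu)$, and one neuron that is identically zero with center entry $\sqrt{|\theta_0|}$. The squared distance of the output to the center is $Q+\sum_j\theta_j\ell_j^++\|\bar c'\|_2^2$. Set $\gamma=\|\bar c'\|_2^2-\theta_0\ge0$.
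\end{proof}

We will use the lemma together with the following fact. A continuous piecewise affine function of $u^\top c$ with $t$ breakpoints is a constant plus a linear combination of at most $t+2$ functions $\ell^+$, where each $\ell$ has gradient $\pm u$.

A \emph{ridge map of magnitude $T$} is a vector-valued function on $\R^n$ of the form
\[
F(z)=\sum_{j\in[q]}a_j\,\tau_j(v_j^\top z),
\]
with vectors $a_j,v_j$ and functions $\tau_j:\R\to\R$, such that $n$, $q$, $\|a_j\|_2$, $\|v_j\|_1$, $|\tau_j(0)|$ and the Lipschitz constants of the $\tau_j$ are at most $T$. The next theorem shows that projections of its level sets can be described in the original $N$ variables.

\begin{theorem}\label{thm:aux}
Let $F$ be a ridge map of magnitude $T$ on $\R^{N+r}$, let $\eps\in[1/T,1]$, and define
\[
\varphi(c)=\min_{y\in[0,1]^r}\|F(c,y)\|_2 .
\]
Let $\hat c^1,\ldots,\hat c^m$ be distinct interior points of $C$, where $m\ge0$, and let $R_i\ge\varphi(\hat c^i)$. Then there is a flat family $U'$ of width $T^{O(1+r/N)}+O(mN)$ that $\eps$-approximates the sets $\{c\in C:\varphi(c)\le R\}$ at every radius $R\in[0,T]$. Moreover, $\hat c^i\in U'(R)$ if and only if $R_i\le R$.
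\end{theorem}
\begin{proof}
Put $\delta=\eps^2/9$ and $k=\lceil r/N\rceil$. After adding unused variables we may write $z=(c,y^1,\ldots,y^k)$ with $y^l\in\R^N$. The dimension is now $n=(k+1)N\le2T$.

\medskip
\textit{Step 1: A sum of cosines.} For $z\in[0,1]^n$ the argument of $\tau_j$ lies in $[-T,T]$, and $|\tau_j|\le2T^2$ on this interval. Extend this restriction of $\tau_j$ by reflection to a $T$-Lipschitz function of period $4T$.

Jackson's theorem \cite{Cheney} states that a $\lambda$-Lipschitz function of period $P$ is within $O(\lambda P/p)$, uniformly, of a trigonometric polynomial of degree $p$ with the same period. Thus there are trigonometric polynomials $\tilde\tau_j$ of degree $T^{O(1)}$ with $|\tau_j-\tilde\tau_j|\le\delta/(5T^6)$. Their coefficients are at most twice their maximum, hence $O(T^2)$.

We replace $\tau_j$ by $\tilde\tau_j$ in
\[
\|F(z)\|_2^2=\sum_{j,j'\in[q]}a_j^\top a_{j'}\,\tau_j(v_j^\top z)\,\tau_{j'}(v_{j'}^\top z).
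\]
Each product $\tau_j\tau_{j'}$ changes by at most $\delta/T^4$, so the sum changes by at most $\delta$. Writing products of cosines as sums, we obtain a function
\[
S(z)=\sum_{j\in[q']}\alpha_j\cos(2\pi\omega_j^\top z+\beta_j)
\]
within $\delta$ of $\|F\|_2^2$ on $[0,1]^n$. Here $q'$, $\sum_j|\alpha_j|$ and all $\|\omega_j\|_1$ are at most a number $T_1$ with $T\le T_1\le T^{O(1)}$.

\medskip
\textit{Step 2: Integer frequencies.} We shrink the cube so that the frequencies can be rounded. Let $M=\lceil\pi nT_1/\delta\rceil$, let $\nu_j\in\Z^n$ be a componentwise nearest integer vector to $M\omega_j$, and define
\[
G(\xi)=\sum_{j\in[q']}\alpha_j\cos(2\pi\nu_j^\top\xi+\beta_j).
\]
For $z\in[0,1]^n$ we have $|\nu_j^\top z/M-\omega_j^\top z|\le n/(2M)$. Hence $|G(z/M)-S(z)|\le\delta$, and
\begin{equation}\label{eq:G}
\big|G(z/M)-\|F(z)\|_2^2\big|\le2\delta\qquad\forall z\in[0,1]^n.
\end{equation}
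The function $G$ is $\Z^n$-periodic. Since $\|\nu_j\|_1\le MT_1+n$, it is $K$-Lipschitz for the $\ell_1$-norm with $K=2\pi T_1(MT_1+n)$.

\medskip
\textit{Step 3: Reading $y$ from the digits of $c$.} Let $D=\lceil6Kn/\delta\rceil$, which is $T^{O(1)}$, and let $\psi(t)=\dist(t,\Z+[0,1/M])$. Define
\[
g_0(c)=G(c/M,\,Dc,\,D^2c,\ldots,D^kc)+K\sum_{l\in[k]}\sum_{i\in[N]}\psi(D^lc_i).
\]
Given $c\in C$, move each $D^lc_i$ to a nearest point of $\Z+[0,1/M]$. Modulo one, this point equals $y^l_i/M$ for some $y_i^l\in[0,1]$. The second term of $g_0$ is at least the resulting change in $G$. So $g_0(c)\ge G((c,y)/M)$, and \eqref{eq:G} yields
\begin{equation}\label{eq:sound}
g_0(c)\ge\varphi(c)^2-2\delta\qquad\forall c\in C.
\end{equation}

For the converse, let $\Gamma_0=(\zeta+D^{-k-1}\Z)\cap(0,1)$, where $\zeta$ is chosen so that $\Gamma_0$ contains no coordinate of any $\hat c^i$. We claim that for every $c\in C$ there is a point $c'$ with
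\begin{equation}\label{eq:complete}
c'\in\Gamma_0^N,\qquad\|c'-c\|_\infty\le\eps,\qquad g_0(c')\le\varphi(c)^2+3\delta .
\end{equation}
Let $y$ attain the minimum in $\varphi(c)$, and let $p^0$ be the projection of $c$ onto $[1/D,1-4/D]^N$. For $l=1,\ldots,k$ choose
\[
p^l\in p^{l-1}+[0,D^{-l})^N\quad\text{with}\quad D^lp^l\equiv y^l/M\pmod{\Z^N}.
\]
Finally choose $c'\in p^k+[0,D^{-k-1})^N$ with all coordinates in $\zeta+D^{-k-1}\Z$. Summing the increments gives
\[
0\le c'_i-p^l_i\le2D^{-l-1}\qquad\text{for } l=0,\ldots,k.
\]
For $l=0$ this shows that $c'\in\Gamma_0^N$ and $\|c'-c\|_\infty\le4/D\le\eps$. For $l\ge1$ it shows that $D^lc'_i$ is within $2/D$ of $y^l_i/M$ modulo one. Therefore the first term of $g_0(c')$ is at most $G((c,y)/M)+4Kn/D$, and the second is at most $2Kn/D$. Now \eqref{eq:G} and the choice of $D$ prove \eqref{eq:complete}.

\medskip
\textit{Step 4: Piecewise affine ridges.} Split $\nu_j$ into blocks $\nu_j^0,\ldots,\nu_j^k\in\Z^N$. The $j$-th cosine in $g_0$ depends only on $u_j^\top c$, where
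\[
u_j=\nu_j^0/M+\sum_{l\in[k]}D^l\nu_j^l .
\]
On $C$ this linear form ranges over an interval of length at most $D^k(MT_1+n)$. Interpolate the cosine linearly on this interval with mesh at most $\delta/(2\pi T_1)$. The functions $\psi(D^lc_i)$ are already piecewise affine, with $3D^l$ pieces for $c_i\in[0,1]$. Continue all these univariate functions by constants outside their intervals. This turns $g_0$ into a bounded function $g_1$ on $\R^N$ with $|g_1-g_0|\le\delta$ on $C$. It is a constant plus a linear combination of $T^{O(1)}D^k$ functions $\ell^+$.

\medskip
\textit{Step 5: The flat family.} Let $\Gamma_j=\Gamma_0\cup\{\hat c^1_j,\ldots,\hat c^m_j\}$ for $j\in[N]$, and let $\Gamma=\Gamma_1\times\dots\times\Gamma_N$. This is a finite subset of the interior of $C$. Choose a linear form $u^\top c$ that is injective on $\Gamma$. Let $\chi_i$ be a hat function that equals one at $u^\top\hat c^i$ and zero at all other values of this form on $\Gamma$. Consider
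\[
g(c)=Q(c)+g_1(c)-5\delta+\sum_{i\in[m]}\lambda_i\chi_i(u^\top c)+K'\sum_{j\in[N]}\dist(c_j,\Gamma_j).
\]
The terms after $Q$ use $T^{O(1)}D^{k+1}+O(mN)$ functions $\ell^+$, and these functions do not depend on the numbers $\lambda_i$ and $K'$. We take $Q$ from Lemma~\ref{lem:center} for these functions. Then $U'(R)=\{c:g(c)\le R^2\}$ is a flat family of the claimed width for every choice of $\lambda_i$ and $K'$.

Choose $\lambda_i$ such that $g(\hat c^i)=R_i^2$. This does not involve $K'$, and it gives the last assertion of the theorem. At all other points of $\Gamma$ we have
\begin{equation}\label{eq:grid}
g_0-6\delta\le g\le g_0-3\delta .
\end{equation}
The point $c'$ in \eqref{eq:complete} is not a data point, so $g(c')\le\varphi(c)^2$. This proves (A).

By \eqref{eq:sound}, \eqref{eq:grid} and $R_i\ge\varphi(\hat c^i)$, we have $g\ge\varphi^2-8\delta$ on $\Gamma$. Since $\varphi$ is continuous, $g\ge\varphi^2-9\delta$ holds in a neighborhood of $\Gamma$ inside $C$, already for $K'=0$. Outside this neighborhood the sum multiplied by $K'$ is bounded away from zero, and the other terms of $g$ are bounded below. For large $K'$ we thus have $g\ge\varphi^2-9\delta$ on $C$ and $g>T^2$ outside $C$. If $c\in U'(R)$ with $R\le T$, it follows that $c\in C$ and $\varphi(c)^2\le R^2+\eps^2$. This proves (B).
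\end{proof}

Note that for $m=0$ every row of $W'$ is a multiple of a unit vector or of one of the vectors $Mu_j$. These are integer vectors with entries bounded by $T^{O(1+r/N)}$.

\subsection{Deep Uncertainty Sets}

We now use the hidden states of a deep network as auxiliary variables.

\begin{theorem}\label{thm:deep}
Let $U(R)$ be the uncertainty sets of a network with magnitude $T$ and total rank $r$. Let $\eps\in[1/T,1]$, and let $\hat c^1,\ldots,\hat c^m$ be distinct interior points of $C$, where $m\ge0$. Then there is a flat family $U'$ of width
\[
T^{O(1+r/N)}+O(mN)
\]
that $\eps$-approximates $U$ at every radius $R\in[0,T]$. Moreover, $U'(R)$ and $U(R)$ contain the same points $\hat c^i$.
\end{theorem}
\begin{proof}
For $l\ge2$ write $W^l=E^lV^l$, where $E^l$ has $\rank W^l$ orthonormal columns. Then $\|V^l\|_2=\|W^l\|_2$. Put $E^1=W^1$ and $s^l(y)=\sigma^l(E^ly+b^l)$. The maps $s^l$ with $l\ge2$ are $1$-Lipschitz. The true states for an input $c$ are
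\[
\bar y^1=c,\qquad\bar y^{l+1}=V^{l+1}s^l(\bar y^l)=V^{l+1}c^{l+1},
\]
and $f(c)=s^L(\bar y^L)$. From $\|c^{l+1}\|_2\le\|W^l\|_2\|c^l\|_2+2T^2$ we get $\|c^l\|_2\le\Lambda(T+2LT^2)\le3T^4$ for $c\in C$. Hence all entries of the true states lie in $[-3T^5,3T^5]$.

Let $y=(y^2,\ldots,y^L)$ range over $[-3T^5,3T^5]^r$ and set $y^1=c$. Define the residuals $e^l=y^{l+1}-V^{l+1}s^l(y^l)$ and the map
\[
F(c,y)=\big(s^L(y^L)-\bar c,\ T^3e^1,\ \ldots,\ T^3e^{L-1}\big).
\]
It has one ridge term for each neuron, one for each coordinate of $y$, and one constant term. After rescaling the range of $y$ to $[0,1]^r$, it is a ridge map of some magnitude $T'$ with $2T\le T'\le T^{O(1)}$.

Let $\varphi$ be as in Theorem~\ref{thm:aux} and put $\varrho(c)=\|f(c)-\bar c\|_2$. Inserting the true states shows that $\varphi\le\varrho$. For arbitrary $y$ we have
\[
\|y^{l+1}-\bar y^{l+1}\|_2\le\|e^l\|_2+\|W^{l+1}\|_2\,\|y^l-\bar y^l\|_2,
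\]
and therefore $\|s^L(y^L)-f(c)\|_2\le\Lambda\sum_l\|e^l\|_2$. The triangle and Cauchy--Schwarz inequalities give
\[
\varrho(c)\le\|s^L(y^L)-\bar c\|_2+\Lambda\sum_l\|e^l\|_2\le\sqrt{1+L\Lambda^2T^{-6}}\ \|F(c,y)\|_2 .
\]
Since $L\Lambda^2\le T^3$, we conclude that
\[
\varphi\le\varrho\le\big(1+\tfrac12T^{-3}\big)\varphi\qquad\text{on } C.
\]

Apply Theorem~\ref{thm:aux} with accuracy $\eps/2$ and $R_i=\varrho(\hat c^i)$. This gives the width and the assertion on the data points, and (A) follows from $\varphi\le\varrho$. If $c\in U'(R)$, then $c\in C$ and $\varphi(c)\le R+\eps/2\le2T$. Thus $\varrho(c)\le R+\eps/2+T^{-2}\le R+\eps$, which is (B).
\end{proof}

For constant depth, widths $O(N)$ and polynomially bounded parameters, the width in Theorem~\ref{thm:deep} is polynomial in $N$, $m$ and $1/\eps$. This remains true if some layers have any polynomial width, provided that no two of them are adjacent, because the rank of $W^l$ is at most $\min\{d_{l-1},d_l\}$. Taking the training data as the points $\hat c^i$, the quantile rule of \cite{GK} selects the same parameter $R$ for both families.

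Note that $U'(R)$ is a thin set near a fine grid, and a new scenario will typically not belong to it. The protection it offers comes from \eqref{eq:values}: a solution that satisfies $c^\top x\le b-\eps\|x\|_1$ on $U'(R)$ satisfies $c^\top x\le b$ on all of $U(R)$.

The training objective of \cite{Ruff} penalizes Frobenius norms. These can take the place of the ranks.

\begin{corollary}\label{cor:frob}
Consider a network of magnitude $T$ with $\|c^l\|_2\le\rho$ for $2\le l\le L$ and all inputs in $C$, where $\rho>0$. Let $\eps\in[1/T,1]$, $\eta>0$ and
\[
\tilde r=\Big(\frac{L\Lambda\rho}{\eta}\Big)^2\sum_{l=2}^L\|W^l\|_F^2 .
\]
There is a flat family $U'$ of width $T^{O(1+\tilde r/N)}$ such that, for $0\le R\le T-\eta$, every point of $U(R)$ is within $\eps$ of $U'(R+\eta)$, and $U'(R+\eta)\subseteq U(R+2\eta+\eps)$.
\end{corollary}
\begin{proof}
Let $s=\eta/(L\Lambda\rho)$. In $W^2,\ldots,W^L$, replace all singular values that are at most $s$ by zero. The new network has magnitude $T$ and total rank at most $\tilde r$. Its states $\tilde c^l$ satisfy $\tilde c^2=c^2$ and
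\[
\|c^{l+1}-\tilde c^{l+1}\|_2\le s\rho+\|W^l\|_2\|c^l-\tilde c^l\|_2\qquad\text{for } l\ge2 .
\]
So the outputs differ by at most $L\Lambda s\rho=\eta$ on $C$. Apply Theorem~\ref{thm:deep} to the new network.
\end{proof}

The width is polynomial in $T$ if $L$, $\Lambda$ and $\rho/\eta$ are bounded and the regularizer $\sum_l\|W^l\|_F^2$ is $O(N)$, whatever the ranks are.

\subsection{Discrete Uncertainty Sets}

By \cite[Lemma~4(iii)]{GK}, one layer describes $\{c\in\{0,1\}^N:Ac=b\}$. Linear descriptions without auxiliary variables are restrictive; for example, they need exponential size for Hamiltonian cycles even if inequalities are allowed \cite{KW}. An arbitrarily small inverse polynomial error lifts this restriction.

\begin{corollary}\label{cor:binary}
Let $A$, $B$ and $b$ be integral, and assume that
\[
Z=\{c\in\{0,1\}^N: Ac+Bw=b\text{ for some }w\in\{0,1\}^r\}
\]
is nonempty. Let $T$ bound $N+r$, the number of equations, the absolute values of all coefficients, and $1/\eps$. Then some one-layer ReLU set of width $T^{O(1)}2^{O(r/N)}$ has Hausdorff distance at most $\eps$ from $Z$.
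\end{corollary}
\begin{proof}
We store $k=\lceil r/N\rceil$ bits in each of $N$ auxiliary variables. For $h\in[k]$, let $\tau_h$ be the function whose value at $a/2^k$ is the $h$-th binary digit of $a\in\{0,\ldots,2^k-1\}$, interpolated linearly and continued by constants. It is $2^k$-Lipschitz. Let $w(y)$ consist of $r$ of the numbers $\tau_h(y_i)$ with $h\in[k]$ and $i\in[N]$. Every binary vector equals $w(y)$ for some $y\in[0,1]^N$.

Let $F(c,y)$ have the components $\dist(c_i,\{0,1\})$, $\dist(w_j(y),\{0,1\})$ and those of $Ac+Bw(y)-b$. This is a ridge map of magnitude $T^{O(1)}2^k$ with $N$ auxiliary variables, and $\varphi=0$ on $Z$.

Put $\eps'=1/(2T^2)\le\eps$. If $\|F(c,y)\|_2\le\eps'$, then rounding $c$ and $w(y)$ leaves a residual of at most $(1+T^2)\eps'<1$ in each equation. The residuals are integers, so they vanish, and $c$ is within $\eps'$ of $Z$. Now apply Theorem~\ref{thm:aux} with accuracy $\eps'$, $m=0$ and $R=0$.
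\end{proof}

A NAND gate with binary inputs $a,a'$ and binary output $o$ is described by $a+a'+2o-s=2$, where $s$ is one more binary variable. Hence every nonempty subset of $\{0,1\}^N$ accepted by a Boolean circuit with $O(N\log N)$ gates is approximated at width polynomial in $N$ and $1/\eps$. Proving that a family of binary uncertainty sets needs superpolynomial one-layer width at such an accuracy would thus show that it has no circuits of size $O(N\log N)$. We know of no such bound for any language in NP. For function approximation, barriers from circuit complexity are known only at larger depth \cite{VS}.

\section{Limits of a Single Layer}

We show that three features of Theorem~\ref{thm:deep} cannot simply be removed. First, some error is needed, even if only the convex hull is of interest. It is known that $\max\{0,c_1,c_2\}$ is not computed by one hidden ReLU layer \cite{MB}. We transfer this obstruction to convex hulls by using a curved boundary.

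\begin{theorem}\label{thm:exact}
Let $\Phi(c)=\|c\|_2^2+\max\{0,c_1,c_2\}^2$. The set $\mathcal K=\{c\in\R^3:\Phi(c)\le1\}$ is the level set $\{c:\|f(c)\|_2\le 1\}$ of a two-layer ReLU network, but it is not the convex hull of any one-layer set.
\end{theorem}
\begin{proof}
The first layer computes $(\pm c_i)^+$ and $(c_1-c_2)^+$. The second computes $|c_1|$, $|c_2|$, $|c_3|$ and $(c_2+(c_1-c_2)^+)^+$. Then $\|f\|_2^2=\Phi$.

Suppose that $\mathcal K=\conv\{c:g(c)\le0\}$, where $g(c)=\sum_j\phi_j(w_j^\top c)$ with continuous piecewise quadratic functions $\phi_j$. Every one-layer set has this form. As $\Phi$ is strictly convex, all points of $\partial\mathcal K$ are extreme, so $g\le0$ there. Since $g>0$ outside $\mathcal K$, we get $g=0$ on $\partial\mathcal K$.

Consider the arrangement formed by the break planes of the terms of $g$ and by the planes $c_1=0$, $c_2=0$ and $c_1=c_2$. Call an open cell \emph{active} if it meets $\partial\mathcal K$. On an active cell, $g$ is a polynomial of degree at most two that vanishes on an open piece of an ellipsoid. Hence $g=\lambda(\Phi-1)$ on the cell, for a constant $\lambda$. The cell contains points outside $\mathcal K$, so $\lambda\ne0$.

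Let $\Sigma$ consist of the points of $\partial\mathcal K$ that lie on at most one plane of the arrangement. A line meets $\partial\mathcal K$ at most twice, so only finitely many points are omitted and $\Sigma$ is connected. A point of $\Sigma$ lies in the closure of one or two cells. At least one of them is active, because no open piece of $\partial\mathcal K$ is planar. If both are active, their constants agree, because $g$ is continuous and $\Phi-1$ does not vanish identically on their common facet. Thus $\lambda$ is locally constant on $\Sigma$, and hence the same for all active cells.

The plane $H=\{c:c_1=c_2\}$ contains the origin, which is interior to $\mathcal K$. Both cells at a point $p\in\Sigma\cap H$ are therefore active, and $g=\lambda(\Phi-1)$ near $p$. Consider the jump at $p$ of the derivative in direction $(1,-1,0)$. For $g$, only the terms with break plane $H$ contribute. They are functions of $c_1-c_2$, so the jump does not depend on $p$. For $\Phi$, the jump is $4p_1$ if $p_1>0$ and zero if $p_1<0$. Both cases occur in $\Sigma\cap H$, which is a contradiction.
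\end{proof}

Second, an error in the radius alone is not enough: condition (A) cannot be strengthened to containment. The proof adapts the sign-rank argument for threshold circuits in \cite{FKL}.

\begin{theorem}\label{thm:contain}
For even $N$ there is a three-layer ReLU network of magnitude $N^{O(1)}$ and total rank $2$ with the following property. Let $U'$ be a one-layer set with
\[
\conv U(0)\subseteq\conv U'\subseteq\conv U(1/2).
\]
If every row of its weight matrix is a multiple of an integer vector with entries in $[-\Delta,\Delta]$, where $\Delta\ge1$, then its width is at least $2^{N/4}/(N\Delta)$.
\end{theorem}
\begin{proof}
Let $n=N/2$ and write $c=(a,a')$ with $a,a'\in\R^n$. Take the center $0$ and
\[
s=\sum_{i\in[n]}(a_i+a_i'-1)^+,\qquad f(c)=\Big(s^++2\sum_{j=1}^{n-1}(-1)^j(s-j)^+\Big)^+.
\]
The matrices $W^2$ and $W^3$ have rank one, and $f(a,a')=a^\top a'\bmod2$ on binary inputs.

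The assumption implies $U'\subseteq C$. A vertex of $C$ lies in the convex hull of a subset of $C$ only if it lies in the subset. Hence a vertex $(a,a')$ belongs to $U'$ exactly if $a^\top a'$ is even.

Write $U'=\{c:g(c)\le0\}$, where $g$ is a sum of $d'$ functions of the integer linear forms, one for each neuron. Subtract a small positive constant from one of them. The $2^n\times2^n$ matrix with entries $-g(a,a')$ then has the strict sign pattern $(-1)^{a^\top a'}$. Each of its $d'$ summands has at most $n\Delta+1\le N\Delta$ distinct rows, so its rank is at most $d'N\Delta$. By Forster's theorem \cite{Forster}, every real matrix with this sign pattern has rank at least $2^{n/2}$.
\end{proof}

For the same network, Theorem~\ref{thm:deep} with $m=0$ gives polynomial width and polynomial $\Delta$ as soon as the scenarios may move by any inverse polynomial amount.

Third, at high accuracy the width must be exponential in $r/N$. This follows by counting convex pieces as in \cite[Corollary~2]{GK}, using the folding construction of \cite{MPCB,Telgarsky}.

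\begin{theorem}\label{thm:count}
For all $N,k\ge1$ there is a ReLU network with $k+1$ layers, width $2N$ and total rank $r=kN$ such that every flat family that $2^{-k-1}$-approximates its sets at radius $0$ has width at least $N(2^{k-3}-1)$.
\end{theorem}
\begin{proof}
Apply the map $t\mapsto2t^+-4(t-\frac12)^+$ to each coordinate $k$ times and take the center $0$. This network has the stated dimensions and satisfies $f(c)_i=2^k\dist(c_i,2^{1-k}\Z)$ on $C$. Let $\eps=2^{-k-1}$. The set $U(0)$ is a grid of $(2^{k-1}+1)^N$ points with spacing $4\eps$, and $U(\eps)$ lies in disjoint closed balls of radius less than $\eps$ around them. By (A) and (B), the set $U'(0)$ meets every ball and is contained in their union.

A one-layer ReLU set of width $d'$ is a union of convex sets, one for each closed full-dimensional cell of an arrangement of at most $d'$ hyperplanes. Each of them meets at most one ball. Therefore
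\[
2^{(k-1)N}\le\sum_{i=0}^N\binom{d'}{i}\le\Big(\frac{e(d'+N)}{N}\Big)^N,
\]
which gives the claim.
\end{proof}

Note that $T$ is itself exponential in $k$ in this example. The theorem therefore does not show that the exponent of $T$ in Theorem~\ref{thm:deep} is optimal.

\section{Conclusions}

We studied how far the representation result of \cite{GK} for shallow networks extends. Up to an inverse polynomial error in the scenarios and in the radius, one ReLU layer of polynomial width reproduces the uncertainty sets of all networks with polynomial magnitude and total rank $O(N)$. Within this class, depth brings at most a polynomial saving in describing robust problems with Lipschitz costs. This includes two-stage problems with uncertain costs, where the uncertainty set cannot be convexified.

The result concerns expressivity, and we do not claim that training would find our networks. Depth can still give an exponential saving when the set has to contain the scenarios and not merely come close to them, at least against layers with small integer weights.

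It remains open whether the exponent $O(1+r/N)$ can be replaced by a constant. By Corollary~\ref{cor:binary}, ruling this out with an explicit family of binary uncertainty sets would prove a superlinear circuit lower bound. Another open question is whether Theorem~\ref{thm:contain} holds for arbitrary real weights.

\end{document}
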